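# Weak Submodularity Is Neither Local nor MPH(3)

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sum of a monotone submodular relevance measure and a metric diversity measure belongs to two larger classes: the weakly submodular functions of [BLY14] and the second level of the MPH-hierarchy. [Hau15] contrasts these two generalizations. It also observes that the analysis of the greedy algorithm uses only a local consequence of weak submodularity, and asks whether this local formulation is equivalent to the definition.

We show that it is not. On $n$ elements, a monotone function satisfying the local formulation can be a factor $\Omega(n)$ away from every weakly submodular function. We then determine, up to polylogarithmic factors, how well $\mathrm{MPH}(r)$ approximates the monotone normalized functions of either class. The worst-case factor is $n^{(4-r)/2}$ under weak submodularity ($2\le r\le4$) and $n^{(5-r)/2}$ under the local formulation ($2\le r\le5$). The lower bounds come from explicit examples and lose no logarithmic factors.

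## 1 Introduction

Monotone submodular functions have two convenient descriptions. They are characterized by a local condition on the marginal gains of single elements, and each of them is a maximum of nonnegative additive functions. For a generalization of submodularity, one would like to know how much of this survives.

Suppose that a library assembles a reading list, which should be both relevant and varied. A common objective is a monotone submodular function plus the sum of pairwise distances in a metric. [Hau15] discusses two classes that contain all such sums. The "how much"-approach weakens every submodular inequality and leads to the *weakly submodular* functions of [BLY14], later renamed proportionally submodular. The "how often"-approach leads to the classes $\mathrm{MPH}(r)$ of [Fei+14], in which additive functions are replaced by positive hypergraphs of rank $r$.

This raises two questions. The first is posed in [Hau15, Remark 3.10]: is weak submodularity characterized by the inequality it implies for marginal gains? The second concerns the relation between the approaches. The sums above are $\mathrm{MPH}(2)$ [Hau15, section 3.1]. Which level is needed for all monotone weakly submodular functions?

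Level three is the natural guess. The function $|S|^3$ is weakly submodular while $|S|^4$ is not [BLY14, section 3.5], and a cubic growth bound holds for the whole class [SY20, Example 1.3]. This bound is what improves the greedy guarantee from $1/5.95$ in [Hau15] to $0.197$ for a randomized greedy algorithm in [SY20].

We refute the guess and answer the first question in the negative, using one family of examples. We also prove that the resulting lower bounds for the MPH-hierarchy are optimal up to polylogarithmic factors. In this approximate sense, weak submodularity lies on level four and its local formulation on level five.

| | MPH(2) | MPH(3) | MPH(4) | MPH(5) |
|---|---|---|---|---|
| weakly submodular | $n$ | $n^{1/2}$ | $1$ | $1$ |
| local formulation | $n^{3/2}$ | $n$ | $n^{1/2}$ | $1$ |

Table 1: Worst-case factors, up to $(\log n)^{O(1)}$, for approximating a monotone normalized function on $n$ elements by an $\mathrm{MPH}(r)$-function.

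Section 2 fixes notation. Section 3 constructs the examples and proves the lower bounds, Theorems 3.4 and 3.6. Section 4 proves the upper bounds, Theorem 4.1, using two lemmas whose proofs are in the appendices.

## 2 Preliminaries

Throughout, $V$ is a set of $n$ elements. All set functions are nonnegative and normalized, i.e. $f(\varnothing)=0$. We write $t_+=\max\{t,0\}$, $S+v=S\cup\{v\}$, $S-v=S\setminus\{v\}$ and
$$\Delta^vf(S)=f(S+v)-f(S),\qquad \nabla^vf(S)=f(S)-f(S-v).$$

Whenever a pair $A,B\subseteq V$ is considered, we put $C=A\cap B$ and $U=A\cup B$. The sizes of $A,B,C,U$ are $a,b,c,u$, and we put $x=a-c$ and $y=b-c$. Note that $a+b=c+u$ and $ab-cu=xy$.

**2.1 Definition (Slack)** *The slack of $f$ at the pair $(A,B)$ is*
$$\sigma(f)=bf(A)+af(B)-cf(U)-uf(C).$$

The slack is linear in $f$ and vanishes if $xy=0$. It can be rewritten as
$$\sigma(f)=x\big(f(B)-f(C)\big)+y\big(f(A)-f(C)\big)+c\big(f(A)+f(B)-f(U)-f(C)\big).\tag{1}$$
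Expanding gives (compare [BLY14, section 3.5])
$$\sigma(|\cdot|)=2xy,\qquad\sigma(|\cdot|^2)=xy(a+b),\qquad\sigma(|\cdot|^3)=xy(x^2+y^2).\tag{2}$$

**2.2 Definition (Weakly Submodular, Local)** *A function $f$ is weakly submodular if $\sigma(f)\ge0$ at all pairs. For an integer $\ell\ge1$, it is $\ell$-local if $\sigma(f)\ge0$ at all pairs with $\min\{x,y\}\le\ell$.*

Being $1$-local means that
$$|D|\,\Delta^vf(C)\ge|C|\,\Delta^vf(D)+f(C)-f(D)\qquad\text{for }C\subseteq D,\ v\notin D.$$
This is the local formulation [Hau15, (6)].

**2.3 Definition (MPH-hierarchy, [Fei+14])** *A positive hypergraph function of rank at most $r$ has the form $h(S)=\sum_{E\subseteq S,\,1\le|E|\le r}h_E$ with all $h_E\ge0$. The class $\mathrm{MPH}(r)$ consists of the pointwise maxima of such functions.*

**2.4 Definition (Distortion)** *For a class $\mathcal C$ of set functions, $\operatorname{dist}(f,\mathcal C)$ is the infimum of all $\alpha\ge1$ such that $g\le f\le\alpha g$ for some $g\in\mathcal C$.*

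We disregard $r=1$. The weakly submodular function $\binom{|S|}{2}$ vanishes on singletons, so its distortion from $\mathrm{MPH}(1)$ is infinite for $n\ge2$.

## 3 Lower Bounds

Our examples are small on the members of a family of nearly disjoint sets and large on big sets. Planting small values on such a family is an idea used for submodular functions in [BH11]. Here the function must also grow superlinearly without violating Definition 2.2.

### 3.1 Functions with Cheap Curves

Let $d,q\ge1$ be integers. Fix a nonempty family of subsets of $V$, called *curves*. Each curve has at most $q$ elements, and distinct curves share at most $d$ elements. We call a pair $(A,B)$ *large* if $\max\{a,b\}\ge6q$.

**3.1 Definition** *For a curve $L$, let $s_L(S)=|S\cap L|-|S\setminus L|$. Put*
$$m(S)=\max_L\,(s_L(S)-d)_+,\qquad Q(S)=|S|^2-m(S)^2.$$

We have $0\le m(S)\le|S|$, and adding an element changes $m$ by at most one. Hence
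$$0\le\Delta^vQ(S)\le4|S|+1.\tag{3}$$
If $S$ is contained in a curve, then $m(S)=(|S|-d)_+$. For such $S$,
$$Q(S)\le2d|S|,\qquad\text{and}\qquad Q(S)=2d|S|-d^2\ \text{ if }|S|\ge d.\tag{4}$$

**3.2 Proposition** *$Q$ is monotone and weakly submodular. At every large pair, $\sigma(Q)\ge\frac12xy(a+b)$.*

Proof: Monotonicity follows from (3). Fix a pair and let $\alpha=m(A)$, $\beta=m(B)$. We first show that
$$\alpha+\beta\le\max\{m(C)+m(U),\;x+y\}.\tag{5}$$
If $\beta=0$, this follows by adding $\alpha\le m(C)+x$ and $\alpha\le m(U)+y$. The case $\alpha=0$ is symmetric. Otherwise $\alpha=s_L(A)-d$ and $\beta=s_{L'}(B)-d$ for curves $L,L'$. If $L=L'$, modularity of $s_L$ gives $\alpha+\beta\le m(C)+m(U)$. If $L\ne L'$, then $s_L(C)+s_{L'}(C)\le2|L\cap L'|\le2d$, so $\alpha+\beta\le x+y$. This proves (5).

Next, all reals with $|\gamma|\le c$, $|\xi|\le x$ and $|\zeta|\le y$ satisfy
$$\begin{aligned}&b(\gamma+\xi)^2+a(\gamma+\zeta)^2-c(\gamma+\xi+\zeta)^2-u\gamma^2\\&\qquad=y\xi^2+x\zeta^2+2(y\gamma\xi+x\gamma\zeta-c\xi\zeta)\le xy(a+b).\end{aligned}\tag{6}$$
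Indeed, the last bracket is multilinear in $\gamma,\xi,\zeta$ and at most $cxy$ at each corner of the box. (This is the argument of [BLY14, Proposition 3.4] for a cut metric.)

By (2) and (6), $\sigma(Q)\ge0$ follows once we find $\gamma$, $\xi\in[-x,x]$ and $\zeta\in[-y,y]$ with
$$|\gamma|\le m(C),\quad|\gamma+\xi|\ge\alpha,\quad|\gamma+\zeta|\ge\beta,\quad|\gamma+\xi+\zeta|\le m(U).\tag{7}$$
We distinguish the two cases of (5), using $|\alpha-m(C)|\le x$ and $|\beta-m(C)|\le y$ in both.

Suppose that $\alpha+\beta\le m(C)+m(U)$. Take $\gamma=m(C)$, and let $\xi$ range over $[\alpha-\gamma,x]$ and $\zeta$ over $[\beta-\gamma,y]$. These are nonempty subintervals of $[-x,x]$ and $[-y,y]$, on which the first three conditions of (7) hold. The sum $\gamma+\xi+\zeta$ ranges from $\alpha+\beta-\gamma\le m(U)$ to $\gamma+x+y\ge0$. So some choice satisfies the fourth condition.

Suppose that $\alpha+\beta\le x+y$. Then $[\alpha-x,y-\beta]$ is nonempty and meets $[-m(C),m(C)]$. Take $\gamma$ in the intersection, and let $\xi$ range over $[\alpha-\gamma,x]$ and $\zeta$ over $[-y,-\beta-\gamma]$. Again these are nonempty subintervals of $[-x,x]$ and $[-y,y]$, on which the first three conditions hold. The sum now ranges from $\alpha-y\le m(U)$ to $x-\beta\ge-m(U)$. So the fourth condition can be met as well.

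Finally, consider a large pair, say with $a\ge6q$. We always have $m(S)\le q$, and $m(S)>0$ forces $|S|<2q$. Thus $\alpha=0$ and
$$\sigma(m^2)\le a\big(\beta^2-m(C)^2\big).$$
If $\beta=0$, the right hand side is nonpositive. Otherwise $c\le b<2q$, so $x\ge4q$, and the right hand side is at most $2qay\le\frac12axy$. The claim follows from (2). ∎

On a curve, $Q$ grows linearly. If only locality is required, it can be made bounded there. Let $\chi(S)=0$ if $S$ is contained in a curve, and $\chi(S)=1$ otherwise. Put
$$Q_\ell(S)=\chi(S)\big(Q(S)+3d^2|S|\big)+32d^4\min\{|S|,d+\ell\}.$$

**3.3 Proposition** *$Q_\ell$ is monotone and $\ell$-local, and $Q_\ell(L)\le32d^4(d+\ell)$ for every curve $L$. At every large pair with $\min\{x,y\}\le\ell$, we have $\sigma(Q_\ell)\ge\frac12xy(a+b)$.*

Proof: Write $R=Q+3d^2|\cdot|$, $G=\chi R$ and $\mu=\min\{|\cdot|,d+\ell\}$. These functions are monotone, and $G$ vanishes on curves. Since $\mu$ is also submodular, (1) gives
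$$\sigma(\mu)\ge x\big(\mu(B)-\mu(C)\big)\ge0.\tag{8}$$
Fix a pair with $1\le\min\{x,y\}\le\ell$.

First let $c>d$. Up to symmetry, there are three cases.

- If $\chi(A)=\chi(B)=0$, then $A$ and $B$ lie on the same curve. So $\sigma(G)=0$, and the pair is not large.
- If $\chi(A)=\chi(B)=1$, then $\sigma(G)\ge\sigma(R)\ge\sigma(Q)$.
- If $\chi(A)=0$ and $\chi(B)=1$, then (4) gives $bQ(A)-uQ(C)=2dxy+d^2x\le3d^2xy$. Hence $\sigma(G)=aQ(B)-cQ(U)+3d^2xy\ge\sigma(Q)$.

In each case the claims follow from (8) and Proposition 3.2.

Now let $c\le d$. By symmetry, assume $y\le x$. Then $y\le\ell$, $u\le2a$ and $a\le2dx$. By (3) and (4),
$$\begin{aligned}G(U)-G(A)&\le\big(R(U)-R(A)\big)+\big(R(A)-G(A)\big)\\&\le y(4u+3d^2)+(2d+3d^2)a\le16d^2ay.\end{aligned}$$
So (1) and monotonicity yield
$$\sigma(G)\ge y\big(G(A)-G(C)\big)-c\big(G(U)-G(A)\big)\ge y\big(G(A)-G(C)\big)-32d^4xy.$$
As $b\le d+\ell$, (8) gives $\sigma(\mu)\ge xy$. Therefore $\sigma(Q_\ell)\ge y(G(A)-G(C))\ge0$.

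If the pair is large, then $\chi(A)=1$ and $m(A)=0$. In this case $G(A)-G(C)\ge a^2-c^2\ge xa\ge\frac12x(a+b)$. ∎

### 3.2 The Local Formulation

Two curves suffice to answer the question of [Hau15, Remark 3.10], which is the case $\ell=1$ below. The answer remains negative if single elements are replaced by sets of size $o(n)$.

**3.4 Theorem** *For all $n\ge3$ and $\ell\ge1$, there is a monotone $\ell$-local function on $n$ elements whose distortion from the class of weakly submodular functions is at least $\frac{n}{64\ell}$.*

Proof: Cover $V$ by two curves $L,L'$ that share exactly one element and whose sizes differ by at most one. Take $d=1$, $q=n$ and $f=Q_\ell$. Then $f(L),f(L')\le64\ell$. Moreover $\chi(V)=1$ and $m(V)\le1$, so $f(V)\ge n^2-1+3n\ge n(n+1)$.

Let $g$ be weakly submodular with $g\le f\le\alpha g$. Its inequality at the pair $(L,L')$ gives
$$g(V)\le|L'|\,g(L)+|L|\,g(L')\le64\ell(n+1).$$
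Hence $n(n+1)\le64\alpha\ell(n+1)$. ∎

### 3.3 The MPH-hierarchy

We now spend the slack at large pairs on cubic growth. Let $P(S)=(|S|-12q)_+^3$.

**3.5 Proposition** *The function $F=144q\,Q+P$ is monotone and weakly submodular. The function $F_\ell=144q\,Q_\ell+P$ is monotone and $\ell$-local.*

Proof: Monotonicity is clear. If a pair is not large, then $u<12q$ and $\sigma(P)=0$.

For the other pairs, write $P(S)=|S|^3-\psi(|S|)$ with $\psi(s)=s^3-(s-12q)_+^3$. On $s\ge0$, the function $\psi$ is convex and satisfies $\psi'(s)\le72qs$. By convexity, the last term of (1) is nonpositive for $\psi(|\cdot|)$, and so
$$\sigma\big(\psi(|\cdot|)\big)\le xy\big(\psi'(b)+\psi'(a)\big)\le72q\,xy(a+b).$$
By (2), $\sigma(P)\ge-72q\,xy(a+b)$. The bounds for large pairs in Propositions 3.2 and 3.3 make up for this deficit. ∎

It remains to choose curves that cover all sets of at most four points evenly. We use the standard polynomial design (see [NW94]), sheared so that points on a common vertical line are covered too.

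**3.6 Theorem** *For all sufficiently large $n$ and all $\ell\ge1$, there are a monotone weakly submodular function $F$ and a monotone $\ell$-local function $F_\ell$ on $n$ elements such that, for $2\le r\le4$,*
$$\operatorname{dist}(F,\mathrm{MPH}(r))=\Omega\big(n^{(4-r)/2}\big),\qquad\operatorname{dist}(F_\ell,\mathrm{MPH}(r))=\Omega\big(n^{(5-r)/2}/\ell\big).$$

Proof: Choose a prime $q\ge24$ with $\sqrt n/2\le q\le\sqrt n$, and identify a subset $\Pi\subseteq V$ with $\mathbf F_q^2$. The curves are the sets
$$L_{\lambda,p}=\{(\xi,\zeta)\in\Pi:\zeta=p(\xi+\lambda\zeta)\},$$
where $\lambda\in\mathbf F_q$ and $p$ is a polynomial of degree at most three.

The curve $L_{\lambda,p}$ consists of the $q$ points $(t-\lambda p(t),p(t))$ with $t\in\mathbf F_q$. Such a point lies on $L_{\tilde\lambda,\tilde p}$ if and only if
$$p(t)=\tilde p\big(t+(\tilde\lambda-\lambda)p(t)\big).$$
This equation has degree at most nine. So two curves either coincide or share at most $d=9$ points. Let $F$ and $F_\ell$ be the functions of Proposition 3.5. For every curve $L$,
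$$F(L)=O(q^2),\qquad F_\ell(L)=O(q\ell),\qquad F(\Pi),\,F_\ell(\Pi)\ge(q^2-12q)^3\ge q^6/8.\tag{9}$$

Choose $\lambda$ and $p$ uniformly at random, and fix $E\subseteq\Pi$ with $|E|\le r$. The map $(\xi,\zeta)\mapsto\xi+\lambda\zeta$ is injective on $E$ for all but at most $\binom42=6$ values of $\lambda$. By interpolation,
$$\mathbf P[E\subseteq L_{\lambda,p}]\ge(1-6/q)\,q^{-|E|}\ge\tfrac12q^{-r}.$$

Let $f\in\{F,F_\ell\}$, and suppose $g\le f\le\alpha g$ with $g\in\mathrm{MPH}(r)$. There is a positive hypergraph function $h\le g$ of rank at most $r$ with $h(\Pi)=g(\Pi)$. Summing over its hyperedges gives
$$f(\Pi)\le\alpha h(\Pi)\le2\alpha q^r\,\mathbf E[h(L_{\lambda,p})]\le2\alpha q^r\max_Lf(L).$$
Both bounds now follow from (9). ∎

## 4 Upper Bounds

We show that the exponents in Theorem 3.6 cannot be raised.

**4.1 Theorem** *Let $f$ be monotone on $n\ge2$ elements. Suppose that $f$ is weakly submodular and $\kappa=1$, or that $f$ is $1$-local and $\kappa=2$. Then, for $2\le r\le3+\kappa$,*
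$$\operatorname{dist}(f,\mathrm{MPH}(r))\le n^{(3+\kappa-r)/2}(2\log_2n)^{O(1)}.$$

The proof discounts marginal gains so that cubic growth becomes linear. For nonempty $S$, put
$$\eta_v(S)=\frac{\Delta^vf(S)}{|S|(|S|+1)}.$$

**4.2 Definition (Chain Cost)** *For $Z\ne\varnothing$ and $X\subseteq V$, let*
$$\omega(Z,X)=\min\sum_i\eta_{v_i}\big(Z\cup\{v_1,\dots,v_{i-1}\}\big),$$
*where the minimum is over all orderings $v_1,v_2,\dots$ of $X$.*

Elements of $Z$ contribute nothing, so $\omega(Z,X)=\omega(Z,Z\cup X)$. Concatenating orderings gives
$$\omega(Z,X\cup Y)\le\omega(Z,X)+\omega(Z\cup X,Y).\tag{10}$$
Further properties of $\omega$, including its subadditivity, are collected in Lemma A.1. We write $\alpha\lesssim\beta$ if $\alpha\le(2\log_2n)^{k}\beta$ for an absolute constant $k$, and we put $\theta=n^{(3+\kappa-r)/2}\ge1$.

**4.3 Proposition** *Under the assumptions of Theorem 4.1, let $\mathcal T$ be a family of subsets of $V$ such that every set of at most $r$ elements lies in a member of $\mathcal T$. Then $f(V)\lesssim\theta\sum_{T\in\mathcal T}f(T)$.*

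Proof: We may assume $|\mathcal T|\le n^r$. By scaling, it suffices to prove $f(V)\lesssim\theta$ whenever $\sum_Tf(T)\le1$.

Apply Lemma B.1 with both given sets equal to $V$. By Lemma A.1(a), this produces a set $W_0$ with
$$|W_0|\gtrsim n,\qquad f(W_0)\lesssim\theta.$$
We may assume $|W_0|\ge2$, since a singleton can be replaced by any pair, which has value at most one. We keep $W_0$ fixed and put $\Phi(S)=\omega(W_0,S)$.

Let $W_0\subsetneq S\subseteq V$, $s=|S|$ and $B=S\setminus W_0$. Lemma B.1 gives sets $Z\subseteq W\subseteq S$ and an element $v\in Z\cap B$ with
$$|W\cap W_0|\gtrsim n,\qquad f(Z)\le1,\qquad\omega(Z,W)+\frac{\nabla^vf(Z)}{|Z|}\lesssim\frac{\theta}{n|B|}.$$
By Lemma A.1(a), $f(W)\lesssim n\theta/|B|$. By Lemma A.1(f), the same bound holds for $f(W\cup W_0)$. Using (a) once more, we get
$$\omega(W,W_0)+\omega(W_0,W)\lesssim\frac{\theta}{n|B|}.$$

Lemma A.1(b) gives $\omega(W_0\cup W,S)\le\omega(W_0,W)+\Phi(S)$. Together with (10), this shows
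$$\omega(Z,S)\le\omega(Z,W)+\omega(W,W_0)+\omega(W_0,W)+\Phi(S).$$
By Lemma A.1(d), there is therefore a number $K\lesssim\theta/n$, independent of $S$, with
$$\frac{\nabla^vf(S)}{s}\le\Phi(S)+\frac K{|B|}.$$

Adding $v$ last shows that $\Phi(S)\le\Phi(S-v)+\frac{\nabla^vf(S)}{s(s-1)}$. Substituting the previous inequality and rearranging, we obtain
$$\frac{\Phi(S)}{s-1}\le\frac{\Phi(S-v)}{s-2}+\frac{K}{|B|(s-1)(s-2)}.$$
Start at $S=V$ and iterate until $S=W_0$. Since $|B|$ drops by one in each step and $\Phi(W_0)=0$,
$$\Phi(V)\le\frac{(n-1)K(1+\ln n)}{|W_0|(|W_0|-1)}\lesssim\frac\theta{n^2}.$$
Finally, $f(V)\le f(W_0)+n^2\Phi(V)\lesssim\theta$ by Lemma A.1(a). ∎

Proof of Theorem 4.1: We use lower envelopes and fractional covers as in [Fei+14]. For $S\subseteq V$, let $h_S$ maximize $h(S)$ among the positive hypergraph functions $h$ of rank at most $r$ whose hyperedges lie in $S$ and which satisfy $h(T)\le f(T)$ for all $T\subseteq S$. By monotonicity, $h_S\le f$ on all subsets of $V$. If $|S|\le r$, then $h_S(S)=f(S)$.

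Otherwise, linear programming duality shows that $h_S(S)$ is the minimum cost of a fractional cover of the nonempty subsets of $S$ of size at most $r$. Here $T\subseteq S$ covers its subsets and costs $f(T)$. A weighted set cover instance with $k$ items has an integral cover of cost at most $1+\ln k$ times the fractional optimum [Chv79]. Applying Proposition 4.3 on the ground set $S$ thus gives $f(S)\lesssim\theta\,h_S(S)$.

Hence $g=\max_Sh_S\in\mathrm{MPH}(r)$ satisfies $g\le f\lesssim\theta g$. ∎

Theorems 3.6 and 4.1 establish Table 1.

**4.4 Remark (Meta-Submodularity)** For $\kappa=2$, the proof uses $\sigma(f)\ge0$ only at pairs with $x=y=1$. This case of Theorem 4.1 therefore also applies to the monotone normalized $1$-meta-submodular functions of [GSS20].

**4.5 Remark (Open Problems)** Theorem 3.6 shows that exact containment requires at least level four for weakly submodular functions and at least level five for $1$-local ones. Theorem 4.1 reaches these levels only up to a polylogarithmic factor, and we do not know whether exact containment holds there. We also do not know whether the order $n/\ell$ in Theorem 3.4 is the largest possible.

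## A Chain Costs

Let $f$ and $\kappa$ be as in Theorem 4.1. Part (e) below is closely related to the growth bound of [SY20, Example 1.3]. A version with a larger constant appears in [GSS20, Lemma 4].

**A.1 Lemma** *Let $Z\neq\varnothing$.*

(a) $|Z|^2\,\omega(Z,X)\le f(Z\cup X)-f(Z)\le|Z\cup X|^2\,\omega(Z,X)$.

(b) $\omega(Z\cup X,Y)+\omega(Z\cup Y,X)\le\omega(Z,X)+\omega(Z,Y)$.

(c) $\omega(Z,X\cup Y)\le\omega(Z,X)+\omega(Z,Y)$.

(d) *If $v\in Z\subseteq S$, then* $\nabla^vf(S)/|S|\le\nabla^vf(Z)/|Z|+\omega(Z,S)$.

(e) $\sum_{v\in Z}\nabla^vf(Z)\le3f(Z)$.

(f) *At every pair $(A,B)$ with $c\ge1$, we have* $f(U)\le(u/c)^\kappa\big(f(A)+f(B)\big)$.

Proof: (a) Every nonzero term in Definition 4.2 has its denominator between $|Z|^2$ and $|Z\cup X|^2$. The numerators sum to $f(Z\cup X)-f(Z)$.

(b) Let $v,w\notin S$ be distinct, let $s=|S|$, and put
$$\delta=\Delta^wf(S+v)-\Delta^wf(S)=\Delta^vf(S+w)-\Delta^vf(S).$$
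Nonnegativity of (1) at the pair $(S+v,S+w)$ says that
$$s\delta\le\Delta^vf(S)+\Delta^wf(S).\tag{11}$$
For $s\ge1$, this gives $\Delta^wf(S+v)+\Delta^vf(S+w)\le\frac{s+2}s\big(\Delta^vf(S)+\Delta^wf(S)\big)$. Dividing by $(s+1)(s+2)$, we get
$$\eta_w(S+v)+\eta_v(S+w)\le\eta_v(S)+\eta_w(S).\tag{12}$$
This inequality also holds, trivially, if $v=w$ or if one of $v,w$ lies in $S$.

Take orderings $(v_i)$ of $X$ and $(w_j)$ of $Y$ that attain $\omega(Z,X)$ and $\omega(Z,Y)$. Sum (12) over all $i,j$, with $v=v_i$, $w=w_j$ and
$$S=Z\cup\{v_1,\dots,v_{i-1}\}\cup\{w_1,\dots,w_{j-1}\}.$$
After telescoping, the left hand side is the cost of $(w_j)$ starting from $Z\cup X$ plus the cost of $(v_i)$ starting from $Z\cup Y$. The right hand side is $\omega(Z,X)+\omega(Z,Y)$.

(c) Add (10) to the same inequality with $X$ and $Y$ exchanged, and apply (b).

(d) Let $v\in T$, $w\notin T$ and $t=|T|$. Apply (11) to the set $T-v$. Then $\delta=\nabla^vf(T+w)-\nabla^vf(T)$ and $\Delta^wf(T-v)=\Delta^wf(T)-\delta$. So (11) becomes $t\delta\le\nabla^vf(T)+\Delta^wf(T)$, that is,
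$$\frac{\nabla^vf(T+w)}{t+1}\le\frac{\nabla^vf(T)}{t}+\eta_w(T).$$
Sum this along an optimal ordering of $S\setminus Z$.

(e) The case $z=|Z|=1$ is trivial. For $1\le j<z$, let $\bar\eta_j$ be the average of $\eta_v(T)$ over all $T\subseteq Z$ of size $j$ and all $v\in Z\setminus T$. Averaging (12) shows that $\bar\eta_j$ is nonincreasing in $j$. Building up $Z$ in a uniformly random order gives
$$f(Z)\ge\sum_{j=1}^{z-1}j(j+1)\bar\eta_j\ge\frac{(z-1)z(z+1)}3\,\bar\eta_{z-1}.$$
The claim follows because $\sum_{v\in Z}\nabla^vf(Z)=z^2(z-1)\bar\eta_{z-1}$.

(f) For $\kappa=1$, this follows directly from $\sigma(f)\ge0$. For $\kappa=2$, parts (a) and (c) give
$$f(U)-f(C)\le u^2\big(\omega(C,A)+\omega(C,B)\big)\le(u/c)^2\big(f(A)+f(B)-2f(C)\big),$$
which implies the claim. ∎

## B Growing a Large Cheap Set

Let $f,\kappa,r,\theta$ be as in section 4. Let $\mathcal T$ cover all sets of at most $r$ elements, with $|\mathcal T|\le n^r$ and $\sum_{T\in\mathcal T}f(T)\le1$.

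**B.1 Lemma** *Let $B,W_0\subseteq V$ be nonempty with $|W_0|\gtrsim n$. Then there are sets $Z\subseteq W\subseteq B\cup W_0$ and an element $v\in Z\cap B$ such that*
$$|W\cap W_0|\gtrsim n,\qquad f(Z)\le1,\qquad\omega(Z,W)+\frac{\nabla^vf(Z)}{|Z|}\lesssim\frac\theta{n|B|}.$$
*The exponents hidden in the conclusion depend only on the exponent hidden in the assumption.*

Proof: We pass to a subfamily whose members have similar sizes and similar cost bounds. We then select one member $Z$ and attach to it a random collection of members that overlap it well.

*Step 1: A uniform subfamily.* Put $A_1=B$ and $A_2=\dots=A_r=W_0$. There are
$$M=|B||W_0|^{r-1}\gtrsim|B|n^{r-1}$$
tuples $\mathbf w\in A_1\times\dots\times A_r$. Assign each of them to one $T\in\mathcal T$ containing its entries, and let $H_T$ be the set of tuples assigned to $T$. From now on, families are indexed, so equal sets may occur repeatedly.

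Delete from $T$ the elements that occur in no tuple of $H_T$. Order the others by decreasing number of tuples of $H_T$ in which they occur. The element in position $j$ then occurs in at most $r|H_T|/j$ tuples.

Give each $\mathbf w\in H_T$ a type $(t,\rho,\tau,\varphi)$ as follows.

- If $r=2$, then $t=1$. Otherwise $t$ is a coordinate whose entry has the largest position in $T$.
- $\rho$ is the position of $w_t$, rounded up to a power of two.
- $\tau$ is the largest position of an entry, rounded up to a power of two.
- $\varphi$ is $f(T)+n^{-r}$, rounded up to a power of two with integer exponent.

Thus $\rho\le\tau\le2n$, and $\rho=\tau$ unless $r=2$. There are $O(\log^3n)$ types. Fix a most frequent one. Its tuples form a set $\Gamma$ of size $\varepsilon M$, where $\varepsilon\gtrsim1$.

For each $T$ with $H_T\cap\Gamma\ne\varnothing$, let $Y$ consist of the elements of $T$ in positions at most $\tau$, and let $Y^*$ consist of those in positions at most $\rho$. Write $H_Y=H_T$, and let $N$ be the number of these sets $Y$. Then
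$$\tau/2<|Y|\le\tau,\qquad f(Y)\le\min\{\varphi,1\},\qquad N\varphi\le4,\qquad\sum_Y|H_Y|\le M.$$
Every tuple of $\Gamma\cap H_Y$ has its entries in $Y$, and its $t$-th entry lies in $Y^*$ in a position beyond $\rho/2$. Consequently, for every element $z$,
$$|\{\mathbf w\in\Gamma\cap H_Y:w_t=z\}|\le2r|H_Y|/\rho.\tag{13}$$

*Step 2: The choice of $Z$ and $v$.* Delete from $\Gamma$, in this order:

1. the tuples assigned to a set $Y$ with $|Y\cap B|<\varepsilon M/(4N\tau^{r-1})$;
2. the tuples whose $t$-th entry lies in more than $4N\rho/(\varepsilon|A_t|)$ of the sets $Y^*$;
3. the tuples whose $t$-th entry is the $t$-th entry of fewer than $\varepsilon M/(4|A_t|)$ tuples left after the first two deletions.

Each deletion removes at most $\varepsilon M/4$ tuples. For the first, note that $|\Gamma\cap H_Y|\le|Y\cap B|\tau^{r-1}$. For the second, at most $\varepsilon|A_t|/4$ elements are concerned, and each is the $t$-th entry of at most $M/|A_t|$ tuples. For the third, sum over $A_t$.

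The remaining set $\Gamma'$ therefore has at least $\varepsilon M/4$ tuples. So one of the sets $Y$, which we call $Z$, satisfies $|\Gamma'\cap H_Z|\ge\varepsilon|H_Z|/4>0$. Let $R\subseteq Z$ be the set of $t$-th entries of the tuples in $\Gamma'\cap H_Z$. By (13),
$$|R|\ge\varepsilon\rho/(8r).$$

The first deletion guarantees $|Z\cap B|\ge\varepsilon M/(4N\tau^{r-1})$. By Lemma A.1(e), some $v\in Z\cap B$ thus satisfies
$$\frac{\nabla^vf(Z)}{|Z|}\le\frac{3\varphi}{|Z\cap B|\,|Z|}\lesssim\frac{N\varphi\,\tau^{r-2}}M\lesssim\frac1{n|B|}\le\frac{\theta}{n|B|}.$$

*Step 3: Sets with good overlap.* Put $c_Y=|Y^*\cap R|$. The second deletion guarantees
$$\sum_Yc_Y\le\frac{4N\rho|R|}{\varepsilon|A_t|}.\tag{14}$$
Call $Y$ *good* if $c_Y\ge c_0$, where
$$c_0=\max\Big\{1,\frac{\varepsilon\rho|R|}{16r|A_t|}\Big\}\gtrsim\max\{1,\rho^2/n\}.$$

By the third deletion, at least $\varepsilon|R|M/(4|A_t|)$ tuples of $\Gamma'$ have their $t$-th entry in $R$. By (13), at most $2rc_Y|H_Y|/\rho$ of these are assigned to any given $Y$. Hence at most $\varepsilon|R|M/(8|A_t|)$ of them are assigned to sets that are not good. The others form a set $\Gamma''$ with
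$$|\Gamma''|\ge\frac{\varepsilon|R|M}{8|A_t|}.\tag{15}$$

*Step 4: The choice of $W$.* Choose a coordinate $t'\notin\{1,t\}$, which is possible by the definition of $t$. Then $A_{t'}=W_0$. Let $J=M/(|A_t||W_0|)$ be the number of ways to fill the coordinates other than $t$ and $t'$. For good $Y$ and for $z\in W_0$, put
$$\nu_Y=\frac{c_Y\tau^{r-2}}{|R|J},\qquad\gamma(z)=\frac{|\{\mathbf w\in\Gamma'':w_{t'}=z\}|}{|R|J}\in[0,1].$$
A good set $Y\ni z$ accounts for at most $c_Y\tau^{r-2}$ of the tuples counted by $\gamma(z)$. Thus $\sum_{Y\ni z}\nu_Y\ge\gamma(z)$, where the sum is over good sets. Moreover, $\sum_z\gamma(z)\ge\varepsilon|W_0|/8$ by (15).

Select each good $Y$ independently with probability $\min\{1,\nu_Y\}$. Let $W$ be the union of $Z$ and the selected sets. Then $\mathbf P[z\in W]\ge1-e^{-\gamma(z)}\ge\gamma(z)/2$, so
$$\mathbf E\,|W\cap W_0|\ge\varepsilon|W_0|/16.\tag{16}$$

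For good $Y$ we have $|Z\cap Y|\ge c_0$. Lemma A.1(a) and (f) therefore give $\omega(Z,Y)=O(\varphi\,\tau^{\kappa-2}c_0^{-\kappa})$. By Lemma A.1(c), (14) and $N\varphi\le4$,
$$\mathbf E\,\omega(Z,W)\le\sum_{Y\text{ good}}\nu_Y\,\omega(Z,Y)\lesssim\frac{\rho\,\tau^{r+\kappa-4}}{|A_t|\,J\,c_0^{\kappa}}\lesssim\frac1{|B|n^{r-2}}\cdot\frac{\rho^{r+\kappa-3}}{\max\{1,\rho^2/n\}^\kappa}.$$
In the last step we used that either $\tau=\rho$, or $\tau\ge\rho$ and $r+\kappa-4\le0$.

Since $0\le r+\kappa-3\le2\kappa$, the last fraction is maximized at $\rho=\sqrt n$, which is the size of the curves in Theorem 3.6 up to a constant. Hence
$$\mathbf E\,\omega(Z,W)\lesssim\frac{n^{(r+\kappa-3)/2}}{|B|n^{r-2}}=\frac\theta{n|B|}.$$

By (16), the event $|W\cap W_0|\ge\varepsilon|W_0|/32$ has probability at least $\varepsilon/32$. Some outcome in this event therefore satisfies $\omega(Z,W)\le\frac{32}\varepsilon\,\mathbf E\,\omega(Z,W)$. This outcome has all the required properties. ∎
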